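# Efficient Estimation And Likelihood Evaluation In Conditional Markov Random Fields: An Equivalence For Polynomial Size Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lauritzen-Chen likelihood specifies a conditional Markov random field (CMRF) by variationally independent terms, but it contains a normalizing function that is often intractable. Composite likelihoods remove this function at a cost in precision. Hardness of normalization does not by itself show that the cost is necessary, because an estimator receives data that may be just as hard to generate.

We determine the cost for CMRFs with binary outcomes, polynomial time computable terms and an unrestricted covariate distribution, when estimators are circuits of polynomial size. A scalar parameter can be estimated with efficiency $\rho$, uniformly over covariate distributions, exactly when a small circuit can use a single draw to estimate the derivative of the log normalizing function, nearly without bias, while removing a fraction $\rho$ of the variance of the sufficient statistic. Consequently, for every family of interaction terms with free univariate terms, the semi-parametric efficiency bound is attainable if and only if the normalized likelihood can be approximately evaluated at typical data. Neither equivalence uses a complexity assumption.

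For pairwise models of degree at most $d\ge3$ with odds ratios in $[1/\Gamma,\Gamma]$, the bound is attainable when $\Gamma<(d/(d-2))^2$. Above this threshold it is attainable if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. If that inclusion fails, there are such models in which the pseudo-likelihood is optimal up to a constant. There are others in which the sample mean is optimal up to a factor $1-o(1)$ in the worst case, although the efficiency bound is polynomially smaller.

## 1 INTRODUCTION

Conditional Markov random fields (CMRFs) describe how dependent outcomes respond to covariates. They are used in spatial statistics (Besag, 1975) and structured prediction (Lafferty et al., 2001), and they are the building blocks of chain graph models.

Shpitser (2023) combined the odds ratio decomposition of Chen (2007) with the clique factorization of Lauritzen (1996) to obtain a general likelihood for these models, the Lauritzen-Chen (L-C) likelihood. One of its purposes is to yield estimators that use Markov restrictions efficiently, a program continued by Phung and Shpitser (2026). How to compute such estimators was left open, because the likelihood contains a normalizing function. Two routes were suggested: to compute or approximate this function, or to pass to a composite likelihood from which it cancels.

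The precision lost by particular methods that avoid normalization has been studied at length (Besag, 1977; Liang and Jordan, 2008; Koehler et al., 2023). It is harder to say anything about all tractable estimators. A reduction that calls an estimator must supply it with data, and generating data is usually as difficult as normalizing.

Montanari (2015) and Bresler et al. (2014) avoid this difficulty by considering estimators that see only the sufficient statistics. Risteski and Vuong (2026) allow access to the whole sample, but they use a cryptographic assumption and study the generation of new samples. Zhang et al. (2014) derive a statistical lower bound from $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, for regression estimators that must return a sparse vector.

In this paper an estimator is any circuit of polynomial size, it sees the whole sample, and the model is correctly specified. The outcomes are binary, and the covariate distribution is an unrestricted nuisance parameter. We characterize the efficiency that such estimators can guarantee for a scalar parameter (Theorem 1). We then show, family by family, that full efficiency is equivalent to evaluating the normalized likelihood at the data (Theorem 2). In this setting, any fully efficient method can be converted into a method for normalizing.

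The proof rests on two observations. The influence function of a small estimator is itself computed by a small circuit, in which the remaining observations are hard-wired. Since the estimator must work for every covariate distribution, the minimax theorem then gives one circuit that works at every covariate value. The second step follows the proof by Schapire (1990) that learnable concepts have small circuits, in the game-theoretic form of Lipton and Young (1994).

Sections 2 and 3 give the setting and definitions. Section 4 characterizes attainable efficiency, and Section 5 connects it to normalization. Section 6 treats bounded degrees and bounded odds ratios. We close with examples and a discussion of limitations.

## 2 PRELIMINARIES

Let $V=(V_1,\dots,V_K)\in\{0,1\}^K$, with reference value $0$. The L-C factorization of a positive CMRF can be written as

$$
p(v\mid\omega)=\frac{1}{Z(\omega)}\exp\Big\{\sum_k h_kv_k+H_w(v)\Big\},\qquad H_w(v)=\sum_{|C|\ge2}\log\phi_C(v_C,w). \tag{1}
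$$

Here $\omega=(w,h)$, the number $h_k$ is the log odds of the univariate term $p(v_k\mid V_{-k}=0)$, and the $\phi_C$ are the generalized odds ratios of the cliques. We have $H_w(0)=0$, so $Z(\omega)=1/p(0\mid\omega)$. A model is *pairwise* if only cliques of size two contribute to $H_w$.

A *family* $\mathcal F$ is a set of binary strings $w$, each specifying a number $K\le|w|$ and the interaction terms. We require $H_w(v)$ to be rational and computable in polynomial time, with $|H_w|\le|w|$. An *instance* is a pair $\omega=(w,h)$ with $w\in\mathcal F$ and arbitrary $h\in\mathbb Q^K$. This freedom in $h$ is the variational independence of the L-C terms. The *size* of an instance is its bit length plus $\sum_k|h_k|$. An instance of size at most $N$ has $p(v\mid\omega)\ge e^{-3N}$ for all $v$.

A *regression model* in $\mathcal F$ is a sequence of models

$$
p_\theta(v\mid u)\propto p_0(v\mid u)\exp\{\theta^\top T(v,u)\},\qquad u\in\mathcal U,\quad\theta\in[-1,1]^D. \tag{2}
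$$

Each has a size $N$ that bounds $K$, $D$, $\|T\|$ and the length of the covariate strings $u$. A polynomial time algorithm must compute $T$ and, for rational $\theta\in[-2,2]^D$, an instance of polynomial size with distribution $p_\theta(\cdot\mid u)$. The parameter may enter univariate or interaction terms.

The data are $n$ independent copies of $X=(V,U)$, where $U$ has an arbitrary unknown distribution $Q$ on $\mathcal U$. Write

$$
m_\theta(u)=E_\theta[T\mid u],\qquad\Sigma_\theta(u)=\operatorname{Cov}_\theta(T\mid u),\qquad s_\theta=T-m_\theta(U).
$$

Thus $m_\theta$ is the gradient of the log normalizing function of (2), and $s_\theta$ is the score. The Fisher information and the pseudo-likelihood information are

$$
I=E\,\Sigma_\theta(U),\qquad J=E\sum_k\operatorname{Cov}_\theta(T\mid V_{-k},U).
$$

They satisfy $J/N\preceq I\preceq N^2\,\mathrm{Id}$. The semi-parametric efficiency bound for $\theta$ is $I^{-1}$.

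We call a regression model *scalar* if $D=1$ and, for all large $N$, the point mass at some $u_0\in\mathcal U$ gives $J\ge1/N$ for every $\theta$. The *basic model* of $\mathcal F$ has as covariates all pairs $u=(\omega,k)$ of size at most $N$, with $p_0=p(\cdot\mid\omega)$ and $T=v_k$. Its parameter shifts the log odds of one marked outcome. It is scalar, since any fixed pair can serve as $u_0$.

Algorithms are Boolean circuits with rational outputs. This includes bounded randomized polynomial time estimators. Averaging over the random bits does not increase squared error, and polynomially many fixed seeds approximate that average on all inputs. We use this standard fixing of seeds, by Hoeffding's inequality and a union bound, several times. Finally, $\mathsf{NP}\subseteq\mathsf{P/poly}$ means that satisfiability has circuits of polynomial size.

## 3 EFFICIENCY, ONE-DRAW ESTIMATES AND LIKELIHOOD EVALUATION

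Let $\rho=\rho(N)\in[1/N,1]$. The polynomials in the following definitions do not depend on $\theta$ or $Q$.

We say that $\theta$ is *estimable with efficiency $\rho$* if, for all $N$, $\varepsilon\in(0,1)$ and $n\ge\mathrm{poly}(N,1/\varepsilon)$, some circuit $\hat\theta$ of size $\mathrm{poly}(n)$ satisfies

$$
n\,E(\hat\theta-\theta)(\hat\theta-\theta)^\top\preceq(1+\varepsilon)(\rho I)^{-1} \tag{3}
$$

at every $(\theta,Q)$ with $J\succeq\varepsilon\,\mathrm{Id}$. Because of the condition on $J$, we ask for efficiency only where the pseudo-likelihood already provides root-$n$ estimation.

A model also helps in estimating means. In a scalar model with $\theta$ known, let $\psi=E[T]$. The sample mean has variance $\operatorname{Var}(T)/n$. The average of the $m_\theta(U_i)$ has variance $(\operatorname{Var}(T)-I)/n$, which attains the efficiency bound. We say that *the mean is estimable with gain $\rho$ at $\theta$* if, with the same quantifiers, some circuit satisfies

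$$
n\,E(\hat\psi-\psi)^2\le\operatorname{Var}(T)-\rho I+\varepsilon\quad\text{for every }Q. \tag{4}
$$

A scalar model has *one-draw estimates of quality $\rho$ at $\theta$* if, for all $N$ and $\delta\in(0,1)$, some circuit $\hat m(v,u)$ of size and magnitude $\mathrm{poly}(N,1/\delta)$ satisfies

$$
\big|E_\theta[\hat m\mid u]-m_\theta(u)\big|\le\delta,\qquad E_\theta\big[(\hat m-m_\theta)^2\mid u\big]\le(1-\rho)\Sigma_\theta(u)+\delta \tag{5}
$$

for every $u\in\mathcal U$. The circuits in (4) and (5) may depend on $\theta$. The choice $\hat m=T$ corresponds to quality zero, and exact normalization to quality one.

Finally, *the likelihood of $\mathcal F$ can be evaluated at the data* if, for all $N$ and $\varepsilon\in(0,1)$, some circuit $\hat\ell$ of size $\mathrm{poly}(N,1/\varepsilon)$ satisfies

$$
\Pr_{V\sim p(\cdot\mid\omega)}\big\{|\hat\ell(V,\omega)-\log p(V\mid\omega)|>\varepsilon\big\}\le\varepsilon \tag{6}
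$$

for every instance of size at most $N$. By (1), this is the same as approximating $\log Z(\omega)$ from $\omega$ and one draw.

## 4 THE ATTAINABLE EFFICIENCY

One direction of the characterization is a one-step construction, which we state for vector parameters. Its proof is in the Appendix.

**Lemma 1.** *Consider a regression model. Suppose that for $n\ge\mathrm{poly}(N)$ there is a circuit $\hat m(v,u,\theta)$ of size and magnitude $\mathrm{poly}(n)$ such that, for all $u$ and all $\theta\in[-1,1]^D\cap n^{-1}\mathbb Z^D$,*

$$
\|E_\theta[\hat m\mid u]-m_\theta(u)\|\le1/n,\qquad E_\theta[(\hat m-m_\theta)(\hat m-m_\theta)^\top\mid u]\preceq(1-\rho)\Sigma_\theta(u)+\mathrm{Id}/n.
$$

*Then $\theta$ is estimable with efficiency $\rho$.*

The next result shows that no other construction can guarantee more for a scalar parameter.

**Theorem 1.** *For a scalar regression model, the following are equivalent.*

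*(a) The parameter $\theta$ is estimable with efficiency $\rho$.*

*(b) The mean is estimable with gain $\rho$ at every $\theta$.*

*(c) There are one-draw estimates of quality $\rho$ at every $\theta$.*

*Moreover, (b) and (c) are equivalent at each fixed $\theta$.*

*Proof:* Assume (c) and take $\delta=1/n$. Combining the circuits for the $2n+1$ grid points, Lemma 1 gives (a). The average of the $\hat m(X_i)$ has bias at most $1/n$ for $\psi$. Also, by (5),

$$
E(\hat m-\psi)^2\le(1-\rho)I+\operatorname{Var}(m_\theta(U))+(4N+1)/n.
$$

Since $\operatorname{Var}(T)=I+\operatorname{Var}(m_\theta(U))$, this gives (b) at the same $\theta$.

For the converse, fix $\theta$, and assume either (a), or (b) at $\theta$. Fix $\delta$ and an arbitrary $Q$. Let $\eta=c(\delta^2/N^3)^4$, where $c$ is a small absolute constant. We first construct a circuit that works on average over $Q$.

*Step 1: a nearby distribution where the bias is flat.* Assume (a). Put $\theta_1=(1-\eta)\theta$, and let $Q_1$ mix $Q$ with the point mass at $u_0$, with weights $1-\eta$ and $\eta$. Define

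$$
\Delta(\theta',Q')=|\theta'-\theta_1|+\|Q'-Q_1\|_1.
$$

On the compact set $\{\Delta\le\eta/2\}$ we have $|\theta'|<1$ and $J\ge\varepsilon$, where $\varepsilon=\eta/(2N)$. Take an estimator satisfying (3) for this $\varepsilon$. Choose $n=\mathrm{poly}(N,1/\eta)$ so large that its bias $b(\theta',Q')$ has absolute value at most $\eta^2/8$ on this set.

As in Ekeland (1974), let $(\theta^*,Q^*)$ maximize $b-\eta\Delta$ on the set. Comparison with $(\theta_1,Q_1)$ gives $\Delta(\theta^*,Q^*)\le\eta/4$. Therefore all sufficiently close $(\theta',Q')$ satisfy

$$
b(\theta',Q')-b(\theta^*,Q^*)\le\eta\big(|\theta'-\theta^*|+\|Q'-Q^*\|_1\big). \tag{7}
$$

Under (b), we do the same for the bias of $\hat\psi$, holding $\theta'=\theta_1=\theta^*=\theta$ fixed. In Steps 2 and 3, expectations and the quantities $m,s,I,\psi$ refer to $(\theta^*,Q^*)$.

*Step 2: the influence function.* Let $F$ denote the estimator. Following Hájek (1968), define

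$$
g(x)=\sum_{i=1}^n\big(E[F\mid X_i=x]-EF\big).
$$

The centered variables $E[F\mid X_i]-EF$ are orthogonal projections of $F$ onto mutually orthogonal spaces. By the Cauchy-Schwarz inequality, $Eg^2\le n\operatorname{Var}(F)$. Also $Eg=0$, and the derivative of $EF$ along a path of distributions with score $f$ is $E[gf]$.

Under (a), apply (7) to changes of $\theta'$ in both directions. Apply it also to the path $(1+\tau f)Q^*$, where $f(u)$ is the centered sign of $E[g\mid u]$, so that $|f|\le2$. Together with (3), this gives

$$
|E[gs]-1|\le\eta,\qquad E\big|E[g\mid U]\big|\le2\eta,\qquad Eg^2\le\frac{1+\eta}{\rho I}.
$$

Set $m^\circ=T-\rho Ig$. Then

$$
E(m^\circ-m)^2=I-2\rho I\,E[gs]+\rho^2I^2Eg^2\le(1-\rho)I+3\eta I.
$$

Under (b), use the centered sign of $E[g\mid u]+\psi-m(u)$ instead. The derivative of $\psi$ along the path is $E[(m-\psi)f]$, so

$$
E\big|E[g\mid U]+\psi-m(U)\big|\le2\eta.
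$$

Set $m^\circ=\psi+g$. We have $E[g(m-\psi)]\ge\operatorname{Var}(m)-4N\eta$, and (4) gives

$$
E(m^\circ-m)^2=Eg^2-2E[g(m-\psi)]+\operatorname{Var}(m)\le(1-\rho)I+9N\eta.
$$

In both cases,

$$
E(m^\circ-m)^2\le(1-\rho)I+O(N^2\eta),\qquad E\big|E[m^\circ-m\mid U]\big|=O(N^2\eta). \tag{8}
$$

*Step 3: a circuit for $m^\circ$.* Draw $M$ independent samples $Y_1,\dots,Y_M$ of size $n$, and independent uniform positions $i_1,\dots,i_M$. Let $Y_j^x$ be $Y_j$ with entry $i_j$ replaced by $x$, and put

$$
\hat g(x)=\frac nM\sum_{j=1}^M\big(F(Y_j^x)-EF\big).
$$

For each $x$ this is unbiased for $g(x)$. Its squared error, averaged over $x$ and the draws, is at most $n^2\operatorname{Var}(F)/M$. Hence, for polynomial $M$, we can fix the draws and round the constants to obtain a circuit within $\eta$ of $m^\circ$ in $L^2$. It still satisfies (8). The draws are hard-wired, so they need not be easy to generate.

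Clip the output to $[-B,B]$, where $B=\eta^{-1/4}\ge N$, and call the result $\hat m_Q$. Clipping does not increase the squared error. Since the second moment is $O(N^2)$, it changes the output by $O(N^2/B)$ in $L^1$.

*Step 4: one circuit for all covariates.* At the original $\theta$, define

$$
\Lambda(\hat m,u)=E_\theta[(\hat m-m_\theta)^2\mid u]-(1-\rho)\Sigma_\theta(u)+\delta^{-1}\big|E_\theta[\hat m-m_\theta\mid u]\big|.
$$

We have $|\theta^*-\theta|+\|Q^*-Q\|_1=O(\eta)$. Passing from $\theta^*$ to $\theta$ changes each conditional distribution by $O(N\eta)$ in total variation. It changes $m$ by $O(N^2\eta)$ and $\Sigma$ by $O(N^3\eta)$. Since $|\hat m_Q|\le B$, Step 3 gives

$$
E_Q\Lambda(\hat m_Q,U)\le O(N^3\eta^{1/4}/\delta)\le\delta.
$$

The bound on the size of $\hat m_Q$ does not depend on $Q$. Consider the finite game with payoff $\Lambda$, in which one player picks a circuit of that size with range in $[-B,B]$ and the other picks $u$. By the minimax theorem, some distribution on circuits has expected payoff at most $\delta$ for every $u$.

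The payoffs are polynomially bounded and $|\mathcal U|\le2^{N+1}$. Thus some list of polynomially many circuits has average payoff at most $2\delta$ for every $u$. As $\Lambda$ is convex in its first argument, the average $\hat m$ of these circuits satisfies $\Lambda(\hat m,u)\le2\delta$ for all $u$. Its conditional squared error is at most $(1-\rho)\Sigma_\theta(u)+2\delta$, and its conditional bias is at most $\delta(N^2+2\delta)$. Rescaling $\delta$ proves (5). $\square$

The converse uses the estimator at only one sample size, which may be any sufficiently large polynomial.

## 5 CONNECTIONS BETWEEN EFFICIENCY AND NORMALIZATION

When $\rho=1$, Theorem 1 recovers a derivative of $\log Z$. Variational independence of the univariate terms lets us recover $\log Z$ itself, by the self-reduction of Jerrum et al. (1986) carried out along the observed draw.

**Theorem 2 (Efficiency and likelihood evaluation).** *For every family $\mathcal F$, the following are equivalent.*

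*(i) In the basic model, $\theta$ is estimable with efficiency one.*

*(ii) In the basic model, the mean is estimable with gain one at $\theta=0$.*

*(iii) The likelihood of $\mathcal F$ can be evaluated at the data.*

*(iv) In every regression model in $\mathcal F$, of any dimension, $\theta$ is estimable with efficiency one.*

*Proof:* Clearly (iv) implies (i), and (i) implies (ii) by Theorem 1.

Assume (ii). By Theorem 1, for any size bound and any $\delta<1/2$, a circuit $\hat m(V,\omega,k)$ estimates $p(V_k=1\mid\omega)$ with mean squared error at most $\delta$ on every instance.

Let $\omega$ have size at most $N$. Given a prefix $v_{<k}$, form $\omega[v_{<k}]$ by adding $(2v_j-1)M$ to $h_j$ for each $j<k$, where $M=\lceil3N+\log(1/\delta)\rceil$. This is an instance of polynomial size. It gives the prefix probability at least $1-\delta$, and conditionally on the prefix its distribution is $p(\cdot\mid v_{<k},\omega)$. For $V\sim p(\cdot\mid\omega)$ it follows that

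$$
E\big(\hat m(V,\omega[V_{<k}],k)-p(V_k=1\mid V_{<k},\omega)\big)^2=O(\delta).
$$

We thus obtain estimates $\hat q_k$ of the factors $q_k=p(V_k\mid V_{<k},\omega)$, each with mean squared error $O(\delta)$.

With probability at least $1-\varepsilon/2$, every $q_k$ is at least $\varepsilon/(4K)$. Take $\delta$ to be a small multiple of $(\varepsilon/N)^5$. By Markov's inequality, with probability at least $1-\varepsilon/2$, every $|\hat q_k-q_k|$ is at most $\varepsilon^2/(8K^2)$. On both events, $\sum_k\log\hat q_k$ is within $\varepsilon$ of $\log p(V\mid\omega)$. This proves (iii).

Assume (iii). Estimate coordinate $j$ of $s_\theta=\nabla\log p_\theta$ by a difference quotient with step $n^{-2}$, using (6) with tolerance $n^{-4}$ at both ends. For $n\ge\mathrm{poly}(N)$, the two distributions have density ratio at most two. Both evaluations therefore succeed on a draw from $p_\theta(\cdot\mid u)$, except with probability $3n^{-4}$.

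Second derivatives of $\log p_\theta$ are bounded by $N^2$, so on success the error is at most $(N^2+2)n^{-2}$. Subtract the estimated score from $T$ and clip each coordinate to $[-N,N]$. The result satisfies $E_\theta[\|\hat m-m_\theta\|^2\mid u]\le n^{-2}$. Lemma 1 with $\rho=1$ gives (iv). $\square$

For many families even the one draw is unnecessary. Say that $\mathcal F$ *admits hubs* if, for $w\in\mathcal F$ and an integer $M\ge0$, it contains the model with one more variable $V_0$ and interaction $H_w(v)+Mv_0\sum_kv_k$. This model must be computable in time $\mathrm{poly}(|w|,M)$.

**Corollary 1.** *If $\mathcal F$ admits hubs, the conditions of Theorem 2 hold if and only if circuits of size $\mathrm{poly}(N,1/\varepsilon)$ compute $\log Z(\omega)$ within $\varepsilon$ from $\omega$ alone, for all instances of size at most $N$.*

*Proof:* Such circuits give (iii). Conversely, assume (iii) and let $\varepsilon<1/10$. Add a hub with $M=\lceil2N+\log(1/\varepsilon)\rceil$, replace each $h_k$ by $h_k-M$, and put $h_0=\tau$. The new normalizing function is $Z_\tau=1+\gamma+e^\tau Z(\omega)$, with $0\le\gamma\le\varepsilon$.

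The reference value has probability $1/Z_\tau$. Whenever $Z_\tau\le5$, the circuit in (6) must be correct at that value, and so it returns $\log Z_\tau$ within $\varepsilon$.

Start at $\tau=-2N-2$, and increase $\tau$ in unit steps until the reported $Z_\tau$ exceeds two. Every call has $Z_\tau\le5$. There are $O(N)$ calls, since $Z(\omega)\ge1$. At the last call $e^\tau Z(\omega)\ge1/2$, so subtracting one and dividing by $e^\tau$ gives $Z(\omega)$ with relative error $O(\varepsilon)$. $\square$

## 6 MODELS WITH BOUNDED DEGREES AND ODDS RATIOS

Let $\mathcal I(d,\Gamma)$ be the family of pairwise models on graphs of degree at most $d\ge3$, with all odds ratios in $[1/\Gamma,\Gamma]$. Put

$$
\Gamma_d=\Big(\frac d{d-2}\Big)^2.
$$

This is the uniqueness threshold of the Ising model on the $d$-regular tree, written as an odds ratio. For example, $\Gamma_3=9$ and $\Gamma_4=4$.

Let $\mathcal L_0$ and $\mathcal L_1$ be the strings of length $t$ that encode Boolean formulas with no satisfying assignment and with exactly one. If circuits of size $\mathrm{poly}(t)$ separate these sets, then $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Valiant and Vazirani, 1986). We need two encoding lemmas, both proved in the Appendix. The first is standard.

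**Lemma 2.** *For each $t$ there is a quadratic polynomial $\Phi\ge0$ in $\mathrm{poly}(t)$ binary variables, including $w_1,\dots,w_t$ and $z$. It has bounded integer coefficients and a planar interaction graph of bounded degree. For each formula $w$, it has exactly one zero with $z=0$, computable in polynomial time. Its zeros with $z=1$ are in bijection with the satisfying assignments of $w$.*

The second uses the phase gadgets of Sly (2010), in the form given by Cai et al. (2016). Risteski and Vuong (2026) also embed circuits in Ising models near a phase transition.

**Lemma 3.** *Let $\Gamma>\Gamma_d$. There are constants $c>0$ and $r\in(0,1)$ with the following property, both for $\pi_t=1/2$ and for some $\pi_t\asymp t^{-1/2}$.*

*For large $t$ there is a pairwise CMRF $p(v\mid w)$ on a fixed graph with $\mathrm{poly}(t)$ outcomes and $t$ binary covariates. Each outcome has at most $d$ neighbors and parents in total, all odds ratios lie in $[1/\Gamma,\Gamma]$, and the $h_k$ are bounded. There are a set $S$ of $t$ outcomes and a function $\zeta(V)\in\{-1,1\}$ such that, with $T=\sum_{k\in S}(2V_k-1)$, the following hold on $\mathcal L_0\cup\mathcal L_1$.*

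1. *The probability $p(\zeta=1\mid w)$ is at most $2^{-t}$ on $\mathcal L_0$, and is $(1+o(1))\pi_t$ uniformly on $\mathcal L_1$.*
2. *We have $|E[T-rt\zeta\mid w]|\le1$, $\;E[(T-rt\zeta)^2\mid w]\le2t$, and $\operatorname{Var}(T\mid w)\ge c\,(t+t^2p(\zeta=1\mid w))$.*
3. *For any circuit $G(v,w)$ of size and magnitude $\mathrm{poly}(t)$, some circuit of size $\mathrm{poly}(t)$ computes $E[G\mid\zeta=-1,w]$ within $1/10$.*

Taking $\mathcal U=\mathcal L_0\cup\mathcal L_1$ and this $T$ in (2) gives two scalar regression models in $\mathcal I(d,\Gamma)$, with $N=\mathrm{poly}(t)$. Formally, the graph is stored as a constant part of the covariate string. The parameter is a common shift of $t$ univariate terms.

**Theorem 3.** *Let $\Gamma>\Gamma_d$ and assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. There are constants $c,C>0$, depending only on $d$ and $\Gamma$, such that the following hold.*

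*(a) In the model with $\pi_t=1/2$, the parameter is estimable with efficiency $c/t$ using the pseudo-likelihood score. It is not estimable with efficiency $C/t$.*

*(b) In the model with $\pi_t\asymp t^{-1/2}$, at $\theta=0$, the efficiency bound for the mean is at most $Ct^{-1/2}\operatorname{Var}(T)$ for every $Q$. Yet the mean is not estimable with gain $Ct^{-1/2}$. In particular, polynomial size estimators cannot reduce the mean squared error of the sample mean by a factor $1-Ct^{-1/2}$ for every $Q$.*

*Proof:* We first prove both negative claims. By Theorem 1, it suffices to rule out one-draw estimates of quality $\rho=C_0/(\pi_tt)$ at $\theta=0$, for a large constant $C_0$. Take such an estimate with $\delta=1/t$, and put $G=T-\hat m$. Expectations are conditional on $w$, so $|EG|\le1/t$.

If $w\in\mathcal L_0$, then $E[G\mid\zeta=-1]=o(1)$, because $G$ is polynomially bounded and $\zeta=1$ is exponentially unlikely.

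Let $w\in\mathcal L_1$. Write $s=rt(\zeta-E\zeta)+\xi$, where $E\xi^2\le2t$ by Lemma 3. Since $\hat m-m=s-G$, condition (5) gives

$$
\rho\Sigma-1/t\le2E[Gs]-EG^2\le2rt\operatorname{Cov}(G,\zeta)+E\xi^2.
$$

The last step uses $2G\xi-G^2\le\xi^2$. Moreover,

$$
\operatorname{Cov}(G,\zeta)=-2p(\zeta=-1)E[G\mid\zeta=-1]+(1-E\zeta)EG.
$$

Combining these,

$$
\rho\Sigma\le-4rt\,p(\zeta=-1)E[G\mid\zeta=-1]+2t+5.
$$

For large $C_0$, Lemma 3 gives $\rho\Sigma\ge7t$. Hence $E[G\mid\zeta=-1]\le-1$ for large $t$. Part 3 of Lemma 3 now yields small circuits that separate $\mathcal L_0$ from $\mathcal L_1$, a contradiction.

For the positive claim in (a), let $R=2\sum_{k\in S}(V_k-E_\theta[V_k\mid V_{-k},w])$ be the pseudo-likelihood score. Let $J_w$ be its information at $w$. Bounded degrees and bounded terms give $J_w\ge c't$ for a constant $c'>0$. We have $ER=0$ and $E[Rs]=J_w$. Summands at non-adjacent vertices are uncorrelated, so $ER^2\le(d+1)J_w$.

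Thus $\hat m=T-R/(d+1)$ is unbiased, with mean squared error at most $\Sigma-J_w/(d+1)$. Since $\Sigma\le t^2$, it has quality $c/t$, and Theorem 1 applies.

For the bound in (b), let $\alpha=Q(\mathcal L_1)$. Lemma 3 gives

$$
\operatorname{Var}(m)\le E(m+rt)^2=O(1+\alpha t),\qquad\operatorname{Var}(T)\ge I=\Omega(t+\alpha t^{3/2}).
$$

The ratio is $O(t^{-1/2})$. The last sentence of (b) follows because $(1-\rho)\operatorname{Var}(T)\le\operatorname{Var}(T)-\rho I$. $\square$

**Corollary 2.** *The conditions of Theorem 2 hold for $\mathcal I(d,\Gamma)$ if $\Gamma<\Gamma_d$. If $\Gamma>\Gamma_d$, they hold if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*Proof:* The inequality $\Gamma<\Gamma_d$ says that $(d-1)\tanh(\frac14\log\Gamma)<1$. Under this condition $Z$ has a fully polynomial approximation scheme for arbitrary univariate terms (Weitz, 2006; Zhang et al., 2011). This gives (iii).

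For every family, $Z$ can be approximated within a factor $1+\varepsilon$ in randomized time $\mathrm{poly}(N,1/\varepsilon)$ with an $\mathsf{NP}$ oracle (Stockmeyer, 1983). So $\mathsf{NP}\subseteq\mathsf{P/poly}$ also gives (iii). If the inclusion fails and $\Gamma>\Gamma_d$, Theorem 3 contradicts (iv). $\square$

## 7 EXAMPLES

The sum-product algorithm normalizes models of small treewidth. Chandrasekaran et al. (2008) used grid minors to show that large treewidth obstructs inference. Theorem 2 transfers their argument to estimation.

**Corollary 3.** *Let $\mathcal F$ consist of all pairwise models on a class of graphs, with no constant bound on the odds ratios. If the graphs have treewidth $O(\log K)$, the conditions of Theorem 2 hold. If the class contains, for each $k$, a graph with $\mathrm{poly}(k)$ vertices and treewidth at least $k$, they hold if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

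*Proof:* The positive claims follow from the sum-product algorithm and from Stockmeyer's theorem.

For the converse, a planar graph with $L$ vertices is a minor of a square grid of side $O(L)$ (Robertson et al., 1994). That grid is a minor of every graph whose treewidth exceeds a fixed polynomial in $L$ (Chekuri and Chuzhoy, 2016). Hence the graph of Lemma 2 is a minor of a graph in the class with $K=\mathrm{poly}(t)$ vertices.

Place the terms of $\Phi$ on the branch sets of this minor and the edges between them. Add penalties $(v_j-v_k)^2$ within each branch set. Add univariate penalties that fix $w$ and set unused vertices to zero. Give each configuration weight $\exp(-10K\cdot\text{total penalty})$.

The configuration corresponding to the zero with $z=0$ has probability above $0.99$ on $\mathcal L_0$, and between $0.49$ and $0.5$ on $\mathcal L_1$. The circuit in (6) with $\varepsilon=0.1$ must be correct at this configuration, so it separates the two sets. $\square$

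This covers the square grids used as examples by Shpitser (2023). It also covers complete graphs, which are the essential graphs of complete directed acyclic graphs. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, efficient estimation therefore fails for pairwise L-C likelihoods with covariates on these equivalence classes.

A pairwise model is *attractive* if all its odds ratios are at least one. This family admits hubs. Approximating its normalizing function, with arbitrary univariate terms, is equivalent under approximation-preserving reductions to counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007). Corollary 1 gives the following.

**Corollary 4.** *The conditions of Theorem 2 hold for the family of all attractive pairwise models if and only if circuits of size $\mathrm{poly}(K,1/\varepsilon)$ approximate the number of independent sets of every $K$-vertex bipartite graph within a factor $1+\varepsilon$.*

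## 8 DISCUSSION

For polynomial size estimators that are valid for every covariate distribution, full efficiency and evaluation of the normalized likelihood are the same problem. When neither is possible, one quantity governs both the precision of a scalar parameter and the benefit of the model for estimating a mean. It is the fraction of variance that a nearly unbiased one-draw estimate can remove.

The results also show a limit of variational independence. The covariate distribution $Q$ is variationally independent of the L-C terms, and knowing it does not change the classical bound for $\theta$. It does change what can be computed. A circuit that knows $Q$ can store the curve $\theta\mapsto E_{\theta,Q}T$ and match it to the sample mean, with asymptotic efficiency $I/\operatorname{Var}(T)$. In the model of Theorem 3(a), Lemma 3 bounds this ratio below by a constant at $\theta=0$, which is where the lower bound arises. This is a computational counterpart of the example of Robins and Ritov (1997), in which an ancillary part of the likelihood is needed because of the curse of dimensionality.

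The equivalences concern circuits, and do not provide a uniform procedure for constructing them. The lower bounds are worst case over $Q$, and their proof needs $Q$ to be unrestricted. They say nothing about repeated draws from one fixed Markov random field without covariates. We have also not treated continuous outcomes or the boundary case $\Gamma=\Gamma_d$. Finally, we do not know whether, in every family, some constant efficiency in all regression models already implies efficiency one.

## A PROOFS

**Proof of Lemma 1.** Let $P$ denote polynomials in $N$ and $1/\varepsilon$ that may change from line to line, and let $n$ exceed a sufficiently large such polynomial. Split the sample into two parts of size $\lceil\varepsilon n/10\rceil$ and a third of size $n_3$. Then $n/n_3\le1+\varepsilon/2$.

*A preliminary estimate.* The average log pseudo-likelihood of the first part is a sum of logistic log likelihoods. It is concave, and its first three derivatives are bounded by $P$. At the true $\theta$ its gradient has mean zero and its Hessian has mean $-J$.

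By Hoeffding's inequality, outside an event of probability $\exp(-n^{1/20})$, the gradient at $\theta$ has norm at most $\varepsilon n^{-2/5}/16$, and the Hessian is at most $-(\varepsilon/2)\mathrm{Id}$ within distance $n^{-2/5}$ of $\theta$. By concavity, the objective is then below its value at $\theta$ by at least $\varepsilon n^{-4/5}/32$ outside the ball of radius $n^{-2/5}/2$.

Maximize it over the box to within $1/n$, by convex optimization, and round to the grid. The result satisfies $\|\tilde\theta-\theta\|\le n^{-2/5}$. We condition on such a $\tilde\theta$.

*The estimating function.* Put

$$
G=T-\hat m(V,U,\tilde\theta),\qquad A=E_{\tilde\theta}[Gs_{\tilde\theta}^\top],\qquad\Omega=E_{\tilde\theta}[GG^\top].
$$

Since $\hat m-m_{\tilde\theta}=s_{\tilde\theta}-G$, the hypothesis gives $\|\Omega\|\le P$ and

$$
\Omega+M\preceq A+A^\top,\qquad M=\rho I(\tilde\theta)-\mathrm{Id}/n=\rho I(\theta)+O(Pn^{-2/5}).
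$$

We have $\rho I(\theta)\succeq\varepsilon N^{-2}\mathrm{Id}$, so $M$ is positive definite and $\|M^{-1}\|,\|A^{-1}\|\le P$. For any vector $a$, put $y=A^{-\top}a$. Then

$$
y^\top\Omega y\le2a^\top y-y^\top My\le a^\top M^{-1}a.
$$

Thus $A^{-1}\Omega A^{-\top}\preceq M^{-1}$.

*The slope.* The conditional mean of $G$ at $\tilde\theta$ has norm at most $1/n$. Hence $A=E_{\tilde\theta}[GT^\top]+O(N/n)$. Let $\hat A$ be the average of $GT^\top1\{\|G\|\le n^{1/4}\}$ over the second part.

Truncation contributes an error $O(Pn^{-1/4})$, and sampling at $\theta$ instead of $\tilde\theta$ contributes $O(Pn^{-2/5})$. Hoeffding's inequality gives $\|\hat A-A\|\le n^{-1/5}$, outside another event of probability $\exp(-n^{1/20})$.

*The update.* Let $\bar G$ be the average of $G$ over the third part, and set $\hat\theta=\tilde\theta+\hat A^{-1}\bar G$. Return $\tilde\theta$ instead if $\hat A$ is singular or its inverse has an entry of absolute value above $n$. The output is bounded by $\mathrm{poly}(n)$, so the exceptional events contribute negligibly.

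Outside these events,

$$
p_\theta/p_{\tilde\theta}=1+(\theta-\tilde\theta)^\top s_{\tilde\theta}+O(Pn^{-4/5})
$$

uniformly. Therefore $E_\theta G=A(\theta-\tilde\theta)+O(Pn^{-4/5})$ and $E_\theta[GG^\top]=\Omega+O(Pn^{-2/5})$. Given the first two parts, the bias of $\hat\theta$ is $O(Pn^{-3/5})$, and

$$
n\,E(\hat\theta-\theta)(\hat\theta-\theta)^\top\preceq(1+\varepsilon/2)(\rho I)^{-1}+Pn^{-1/5}\mathrm{Id}.
$$

Since $(\rho I)^{-1}\succeq N^{-2}\mathrm{Id}$, this proves (3). $\square$

**Proof of Lemma 2.** Take a circuit with inputs $(w,z,y)$ that accepts in exactly two cases: when $(z,y)=(0,0)$, and when $z=1$ and $y$ is a satisfying assignment of $w$ padded with zeros. Build it from AND gates, NOT gates and splitters with two outputs. Remove crossings with planar crossover circuits (Goldschlager, 1977).

Introduce one variable for each wire, and use these penalties:

- $ab-2(a+b)c+3c$ for $c=a\wedge b$;
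- $(a+c-1)^2$ for $c=\neg a$;
- $(a-b)^2+(a-c)^2$ for a splitter;
- $1-o$ for the output wire $o$.

Each is a nonnegative integer that vanishes exactly when its constraint holds. Let $\Phi$ be their sum. Its zeros are the accepting evaluations. Its interaction graph lies in the line graph of a planar graph of degree at most three, and so is planar of bounded degree. $\square$

**Proof of Lemma 3.** Write $\sigma_k=2V_k-1$. A factor $\exp(\pm\beta\sigma_j\sigma_k)$ has odds ratio $e^{\pm4\beta}$. Choose a rational $\beta$ with $\Gamma_d<e^{4\beta}\le\Gamma$.

*The gadget.* We use Lemma 9 of Cai et al. (2016), with their Definitions 6 and 7, keeping the terminals on one side of their bipartite graph. It gives constants $0<q^-<q^+<1$ with the following property.

For all $M$ and $\gamma>0$, there is a graph with $\mathrm{poly}(M,1/\gamma)$ vertices and degree at most $d$. It has $M$ terminals of degree at most $d-1$, and a phase function $Y(\sigma)\in\{-1,1\}$. Under $\mu(\sigma)\propto\exp(-\beta\sum_{j\sim k}\sigma_j\sigma_k)$, the joint distribution of $Y$ and the terminals is pointwise within a factor $1\pm\gamma$ of an ideal one. In the ideal distribution $Y$ is uniform, and given $Y$ the terminals are independent, each equal to $1$ with probability $q^Y$.

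Each spin has mean zero under $\mu$. Letting $\gamma\to0$ shows that $q^++q^-=1$. So ideal terminals have mean $rY$, where $r=2q^+-1\in(0,1)$.

*The network.* Write $-4\Phi$ in spin variables $y_i\in\{-1,1\}$, and multiply each linear term by its own new spin. Up to a constant, this gives a form $\sum_{i<j}a_{ij}y_iy_j$ in $L=\mathrm{poly}(t)$ spins with integer coefficients. There is an integer constant $b$ with $\sum_j|a_{ij}|<b$ for all $i$. Call the new spins and the spins for $w$ *pinned*. Their prescribed values are $1$ and $2w_i-1$ respectively.

Put $\kappa=\operatorname{artanh}(r^2\tanh\beta)$, $\kappa'=\operatorname{artanh}(r\tanh\beta)\ge\kappa$, and $\ell=\lceil(L+t)/\kappa\rceil$. Replace each spin by a gadget with $\gamma=1/(Lt)$. Use each terminal at most once, as follows.

- Join gadgets $i$ and $j$ by $\ell|a_{ij}|$ edges, with coupling $\beta\operatorname{sign}(a_{ij})$.
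- In each pinned gadget, give $\ell b$ terminals a field $\pm\beta$ of the prescribed sign. For a bit of $w$, these fields are edges from that covariate.
- In the gadget for $z$, give $j_0$ terminals the field $-\beta$, where $j_0=0$ or $j_0=\lceil\log t/(4\kappa')\rceil$. Let $S$ consist of $t$ further terminals, and let $\zeta$ be the phase of this gadget.

The size, degree and odds ratio bounds hold by construction.

Let $p^\circ(\cdot\mid w)$ be the distribution obtained by giving the phase and terminals of each gadget their ideal distribution, keeping the conditional distribution of its other vertices, and then applying the added edges and fields. Then $p\propto p^\circ\prod_iR_i$. Here $R_i\in[1-\gamma,1+\gamma]$ depends only on the phase and terminals of gadget $i$. In particular, $p/p^\circ=1+O(1/t)$ pointwise.

*Part 1.* Summing over ideal terminals, an added edge contributes a factor proportional to $\exp(\pm\kappa y_iy_j)$, and a field contributes one proportional to $\exp(\pm\kappa'y_i)$. Under $p^\circ$ the phases therefore have distribution proportional to

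$$
\exp\Big\{\ell\Big(\kappa\sum_{i<j}a_{ij}y_iy_j+\kappa'b\sum_{i\text{ pinned}}\pm y_i\Big)-j_0\kappa'\zeta\Big\}.
$$

Correcting a pinned spin raises the expression in parentheses by at least $2\kappa$. When all pinned spins are correct, that expression is a constant minus $4\kappa\Phi$. Hence all phase vectors other than the zeros of $\Phi$ at $w$ have total probability at most $2^Le^{-2\kappa\ell}\le e^{-2t}$.

On $\mathcal L_0$ only the zero $y^0(w)$ with $\zeta=-1$ remains. On $\mathcal L_1$ there is also one with $\zeta=1$, of relative weight $e^{-2j_0\kappa'}$. This proves part 1, with $\pi_t=1/(1+e^{2j_0\kappa'})$.

*Part 2.* Under $p^\circ$, given the phases, $T$ is a sum of $t$ independent signs with mean $r\zeta$. So $T-rt\zeta$ has mean zero and second moment $t(1-r^2)$, and

$$
\operatorname{Var}^\circ(T)=t(1-r^2)+r^2t^2\operatorname{Var}^\circ(\zeta).
$$

The pointwise bound on $p/p^\circ$ gives the three inequalities.

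*Part 3.* Conditioning on $\zeta=-1$ differs by $O(2^{-t})$ in total variation from conditioning on $y=y^0(w)$. Given these phases, $p^\circ$ has a local description.

- The terminals on each bundle of edges are independent of the other terminals, with a distribution determined by the two adjacent phases.
- The remaining terminals of a gadget have a distribution determined by its phase, since each pinning field has the sign of that phase.
- The interiors of the gadgets are independent given their phases and terminals.

Prepare a random table, independently of $w$. For each bundle and each pair of phases, draw its terminals. For each gadget and each phase, draw its remaining terminals. Finally, for each gadget and each assignment of phases to it and its neighbors, draw its interior given the terminals so selected, and record $R_i$. The table has polynomial size, because each gadget has boundedly many neighbors.

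A circuit can compute $y^0(w)$ and read from the table an exact draw from $p^\circ(\cdot\mid y^0(w),w)$, together with its weight $R=\prod_iR_i$. We have

$$
E[G\mid y^0(w),w]=\frac{E^\circ[GR\mid y^0(w),w]}{E^\circ[R\mid y^0(w),w]},
$$

where $G$ is polynomially bounded and $R=1+O(1/t)$. By Hoeffding's inequality and a union bound over the $2^t$ strings $w$, polynomially many tables, with suitably rounded weights, estimate this ratio within $1/20$ for every $w\in\mathcal L_0\cup\mathcal L_1$. Hard-wiring these tables proves part 3. $\square$
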